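# VARIABLE SELECTION FOR CENSORED QUANTILE REGRESSION WITH SMOOTHNESS ONLY ALONG SHARED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* When a single conditional quantile is linear and censoring depends on the covariates, existing root-$n$ theory asks for smoothness that grows with the number of indices. We show that smoothness is needed only along the directions shared by survival and censoring. Suppose that the two times are conditionally independent and depend on the covariates through two unknown subspaces. The subspaces involve a bounded number of the $p$ covariates, intersect in at most $m$ dimensions, and are otherwise separated by a fixed angle. Suppose also that the low-dimensional marginal densities of the covariates are smooth and positive on a ball, and that follow-up and density conditions hold. If the conditional densities have more than $m/2$ derivatives along the intersection, then estimation and variable selection are uniformly possible at the optimal order $\{\log(2p)/n\}^{1/2}$. For $m=0$ no smoothness of these densities in the covariates is required, although neither they nor the subspaces can be estimated uniformly. Lower bounds show that $m/4$ derivatives are necessary and that smoothness of the design cannot simply be dropped. The estimator is of minimum distance type, and no fast algorithm is claimed.

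*Key words and phrases:* Curse of dimensionality, dimension reduction, minimax rate, quantile regression, survival analysis, variable selection.

## 1. Introduction

A prognostic factor may matter for patients with short survival and be irrelevant at the median. It is therefore natural to select variables at one quantile level while leaving the other levels unmodeled. Without censoring this causes no special difficulty. With covariate-dependent censoring, the mass of a censored subject has to be reassigned, and the correct reassignment depends on the conditional distribution below the quantile of interest.

One line of work assumes that all lower quantiles are linear (Portnoy, 2003; Peng and Huang, 2008). It has been extended to high dimensions by Zheng, Peng and He (2018) and He et al. (2022). A second assumes that survival and censoring are unconditionally independent (Shows, Lu and Zhang, 2010). A third avoids both assumptions by smoothing over the covariates (Wang and Wang, 2009; Leng and Tong, 2013; De Backer, El Ghouch and Van Keilegom, 2019).

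Wang, Zhou and Li (2013) carried the third approach to multivariate covariates. They suppose that survival depends on $d_T$ linear indices, estimate the indices, and smooth over them. Their root-$n$ theory requires a fixed number of covariates, root-$n$ consistent directions, and a kernel of order greater than $3d_T/2$. They left growing dimensions open. Methods for estimating the directions include those of Li, Wang and Chen (1999), Xia, Zhang and Xu (2010), Sun et al. (2019) and Zhao, Ma and Lu (2022). The first of these papers also studies indices for the censoring time.

Some smoothness appears unavoidable. For the related missing-data problem, Robins and Ritov (1997) showed that uniformly consistent estimation fails without restrictions. Robins et al. (2009) showed that the root-$n$ rate requires average smoothness of at least a quarter of the dimension. Work with separate indices for outcome and treatment (Cheng et al., 2020; Ghosh, Ma and de Luna, 2021) and recent refinements of double robustness (Bonvini et al., 2024) rely on nuisance estimates that converge at suitable rates.

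We show that the relevant dimension is the number $m$ of directions common to the survival and censoring subspaces. The results assume a bounded number of active covariates, a smooth design, a lower bound on the nonzero angles between the subspaces, and the regularity conditions of Section 2.5. There are three contributions.

First, more than $m/2$ derivatives along the unknown intersection suffice for uniform root-$n$ estimation, however many indices there are. In every other direction the conditional densities may be merely bounded and measurable. When $m=0$, the root-$n$ rate is thus attained although neither nuisance function can be learned uniformly.

Second, the total number of covariates may be exponentially large. Variables are then selected correctly at the same order of signal strength as without censoring, and no condition on estimating the directions is needed.

Third, the dependence on $m$ is real. With fewer than $m/4$ derivatives the root-$n$ rate is impossible. With no smoothness, a single shared direction rules out uniformly consistent selection. We do not determine the exact threshold between $m/4$ and $m/2$.

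## 2. Variable Selection without Estimating the Indices

### 2.1. Model setup

Let $T$ and $C$ be survival and censoring times that are independent given $\mathbf x\in\mathbb R^p$. We observe $n$ independent copies of $(\mathbf x,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. For one fixed $\tau\in(0,1)$, the $\tau$th conditional quantile of $T$ is
$$q(\mathbf x)=\beta_0+\sum_{j=1}^p\beta_jx_j. \tag{2.1}$$
The goal is to estimate $\boldsymbol\beta=(\beta_0,\dots,\beta_p)$ and the set $\mathcal A=\{j\ge1:\beta_j\ne0\}$.

Time is scaled so that only $[0,1]$ is used. On this interval write
$$\Pr(T>t|\mathbf x)=S(t|\mathbf x)=1-\int_0^tf(v|\mathbf x)\,dv,\qquad \Pr(C>t|\mathbf x)=G(t|\mathbf x)=1-\int_0^tg(v|\mathbf x)\,dv .$$
The conditional subdensities of an observed failure and an observed censoring are $h_1=Gf$ and $h_0=Sg$. We assume that
$$f(t|\mathbf x)=f(t|\Pi_T\mathbf x),\qquad g(t|\mathbf x)=g(t|\Pi_C\mathbf x), \tag{2.2}$$
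where $\Pi_T$ and $\Pi_C$ are the orthogonal projections onto unknown subspaces $\mathcal S_T$ and $\mathcal S_C$. Put $\mathcal S_0=\mathcal S_T\cap\mathcal S_C$.

The model is indexed by a sparsity level $s$, a bound $m$ on $\dim\mathcal S_0$, a smoothness level $\nu$ and a constant $\kappa\in(0,1)$. A parameter $\theta$ consists of $f$, $g$, $\boldsymbol\beta$, the two subspaces and a set $\mathcal I$ of active coordinates. Let $\Theta$ be the set of parameters satisfying A2–A4 of Section 2.5.

### 2.2. The role of the shared directions

Suppose first that $\mathcal S_0=\{0\}$ and that the subspaces are known. The survival and censoring indices are then separate coordinates of a linear change of variables. Reweighting the covariates to a product density makes these indices independent, and hence makes $T$ and $C$ unconditionally independent. Efron's (1967) redistribution of mass is then valid with no smoothing at all.

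This device is unavailable when the subspaces are unknown, because they cannot be estimated uniformly (Remark 2). What survives is a property of products. The observed subdensities are products of a function of $\Pi_T\mathbf x$ and a function of $\Pi_C\mathbf x$. Rapid oscillations of the two factors can combine into a slowly varying term only along $\mathcal S_0$. Oscillations that the data cannot resolve therefore cause no bias unless they occur along $\mathcal S_0$.

This is the mechanism of compensated compactness (Murat, 1978; Tartar, 1979). We need a quantitative inverse form of it, which compares two models whose subspaces are unrelated.

### 2.3. Estimation by matching local moments

Assume $\nu>m/2$. Put $d=\min(p,2s)$, $\gamma=\min\{1/4,(\nu-m/2)/3\}$ and $\langle a\rangle=1+|a|$, where $|\cdot|$ is the Euclidean norm. Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $J$ be a symmetric $C^\infty$ probability density supported in $\mathbb B$.

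Call $(z,r)$ *admissible* if $r>0$ and $|z|+8r\le1$. For admissible $(z,r)$ and $\omega\in\mathbb R^d$, define
$$\psi(x)=r\langle\omega\rangle^{-\gamma}J\Big(\frac{x-z}r\Big)e^{\mathrm i\omega^\top(x-z)/r}. \tag{2.3}$$
For a bounded function $u$ on $\mathbb B$, let $\|u\|_*$ be the supremum of $|\int\psi u|$ over these $\psi$. This is a localized modulation-space norm; see Gröchenig (2001).

For $j\in\{0,1\}$, $k\in\mathbb Z$, $t\in[0,1]$ and an affine map $\tilde q:\mathbb B\to[0,1]$, define
$$\begin{aligned}w(x,Y,\delta)&=\langle k\rangle^{-1/4}e^{\mathrm i\pi kY}I\{\delta=j,\ Y\le t\wedge\tilde q(x)\},\\ \bar w_\theta(x)&=\langle k\rangle^{-1/4}\int_0^{t\wedge\tilde q(x)}e^{\mathrm i\pi kv}h_j(v|x)\,dv.\end{aligned}\tag{2.4}$$

Split the sample into two halves, and let $\lambda_n=\{\log(2p)/n\}^{1/2}$. For each set $I$ of $d$ coordinates, let $\tilde\rho_I$ be a kernel estimator of the density of $\mathbf x_I$ computed from the first half. We use bandwidth $\min(1,\lambda_n^{1/d})$ and a bounded kernel of order $d$ supported in $\mathbb B$. Put $\hat\rho_I=\max(\tilde\rho_I,\kappa/2)$. Let $\widehat M_I(\psi,w)$ be the average of $\psi(\mathbf x_I)w(\mathbf x_I,Y,\delta)/\hat\rho_I(\mathbf x_I)$ over the second half. The criterion is
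$$L_n(\theta)=\max_{I\supset\mathcal I,\ |I|=d}\ \sup_{\psi,w}\Big|\widehat M_I(\psi,w)-\int\psi\bar w_\theta\Big|. \tag{2.5}$$

Following the minimum distance principle (Wolfowitz, 1957), take $\hat\theta\in\Theta$ with $L_n(\hat\theta)\le\inf_\Theta L_n+1/n$, and let $\hat{\boldsymbol\beta}$ be its coefficient vector. The moment maps $(\psi,w)\mapsto\int\psi\bar w_\theta$ form a totally bounded family. Hence $\hat\theta$ can be chosen measurably from a finite set.

### 2.4. Selection and tuning

For a threshold $t_n$, select $\widehat{\mathcal A}=\{j\ge1:|\hat\beta_j|>t_n\}$. The estimator uses the model bounds $(s,m,\nu,\kappa)$. It does not use the dimensions of the two subspaces, and it needs no bandwidth for the conditional distributions.

### 2.5. Asymptotic properties

Let $\|u\|_\nu$ be the supremum over $x$ of the Hölder norm of order $\nu$ of the map $y\mapsto u(x+y)$, $y\in\mathcal S_0$. If $\mathcal S_0=\{0\}$ or $\nu=0$, this is the supremum norm. All functions are Borel measurable. We make the following assumptions.

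**A1** For every set $I$ of $d$ coordinates, $\mathbf x_I$ has a density $\rho_I$ on the ball of radius 2. On that ball $\rho_I\ge\kappa$, and the $C^d$ norm of $\rho_I$ is at most $1/\kappa$.

**A2** Model (2.2) holds, and both subspaces lie in the span of a set $\mathcal I$ of at most $s$ coordinate axes. Moreover $\dim\mathcal S_0\le m$, and every nonzero principal angle between $\mathcal S_T$ and $\mathcal S_C$ has cosine at most $1-\kappa$.

**A3** The density $f$ is continuously differentiable in $t$. For $t\in[0,1]$, the norms $\|f(t|\cdot)\|_\nu$, $\|\partial_tf(t|\cdot)\|_\nu$ and $\|g(t|\cdot)\|_\nu$ are at most $1/\kappa$.

**A4** $S(1|\mathbf x)\ge\kappa$ and $G(1|\mathbf x)\ge\kappa$ for all $\mathbf x$. For $|\mathbf x|\le1$, we have $\kappa\le q(\mathbf x)\le1-\kappa$, $S\{q(\mathbf x)|\mathbf x\}=1-\tau$, and $f(t|\mathbf x)\ge\kappa$ whenever $|t-q(\mathbf x)|\le\kappa$.

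**Remark 1** *Assumption A1 concerns only the fully observed covariates, whose density is unknown. It holds for nondegenerate Gaussian and uniform designs after scaling. Assumption A3 imposes no continuity in directions outside $\mathcal S_0$. By A4 the quantile is unique, so the slope vector lies in $\mathcal S_T$. The index model of Wang, Zhou and Li (2013) corresponds to $s=p$, $\mathcal S_C=\mathbb R^p$ and $m=d_T$.*

Below, $K$ denotes constants that depend only on $(s,m,\nu,\kappa)$ and on the two fixed kernels. We first state the deterministic inequality on which the estimator rests.

**Theorem 1** *Let $\nu>m/2$. Let $\theta,\theta'\in\Theta$ have their active coordinates in a common set of size $d$, and regard them as functions of these $d$ coordinates. Then*
$$|\boldsymbol\beta-\boldsymbol\beta'|\le K\,\mathcal D,\qquad\text{where }\ \mathcal D=\sup_w\|\bar w_\theta-\bar w_{\theta'}\|_* .$$

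No relation is assumed between the subspaces of $\theta$ and those of $\theta'$. We next give the estimation and selection result.

**Theorem 2** *Suppose that A1–A4 hold with $\nu>m/2$. For all $n\ge2$, $p\ge1$ and $\zeta\ge1$,*
$$\Pr\big(|\hat{\boldsymbol\beta}-\boldsymbol\beta|>K\zeta\lambda_n\big)\le(2p)^{-\zeta}.$$
*If in addition $K\zeta\lambda_n\le t_n<\frac12\min_{j\in\mathcal A}|\beta_j|$, then $\Pr(\widehat{\mathcal A}=\mathcal A)\ge1-(2p)^{-\zeta}$.*

For fixed $p$, this is uniform root-$n$ consistency. For $m=0$, the model does not depend on $\nu$, so the smoothness condition is empty. The last theorem shows what cannot be improved.

**Theorem 3** *Let $p\ge s\ge\max(m,2)$, and let $\kappa$ be sufficiently small given $(\tau,s,m,\nu)$. There is $a>0$, depending only on $(\tau,s,m,\nu)$, with the following properties.*

*(i) Let $m\ge1$ and $0\le\nu<m/4$. Under A1–A4 and for all large $n$, every test of $\beta_1=0$ against $\beta_1=an^{-4\nu/(m+4\nu)}$ has worst-case error probabilities summing to at least $1/2$. This holds even if the design and the subspaces are known.*

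*(ii) Let $m=0$, and replace the $C^d$ bound in A1 by $\rho_I\le1/\kappa$. Then the same conclusion holds for $\beta_1=0$ against $\beta_1=a$, for every $n$.*

*(iii) Let $p\ge8$ and $\lambda_n\le1$. Under A1–A4, with a single nonzero slope equal to $a\lambda_n$, every selection rule fails with worst-case probability at least $1/2$. This holds even if $T$ is observed.*

**Remark 2** *Taking $\nu=0$ in part (i) gives a dichotomy. Without smoothness of the conditional densities, uniformly consistent selection is possible if $m=0$ and impossible if $m\ge1$.*

*The positive case does not come from learning the nuisance functions. Perturb $f$ or $g$ by independent random signs on very fine cells of one index, as in the proof of Theorem 3. The data are then nearly indistinguishable from unperturbed data. Thus, for $m=0$, neither the subspaces nor the functions $S$ and $G$ (in $L_2$) are uniformly estimable.*

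## 3. Examples

**Example 1.** Take $p=s=20$. Let survival depend on the ten indices $x_j+x_{j+10}$ and censoring on the ten indices $x_j+2x_{j+10}$, for $j=1,\dots,10$. Every covariate affects both times, and the earlier theory asks for a kernel of order above 15. Here $m=0$ and all principal cosines equal $3/\sqrt{10}$. Under A1–A4, Theorem 2 gives the root-$n$ rate for arbitrary bounded measurable dependence on the indices.

**Example 2.** Add a new covariate, say age, as an index of both times, and apply an unknown rotation to the 21 covariates. Now $m=1$. Lipschitz dependence along the one unknown shared direction suffices for the root-$n$ rate. By Theorem 3(i), boundedness along that direction does not suffice even for uniform consistency.

## 4. Discussion

For one linear quantile, the smoothness needed for root-$n$ estimation is proportional to the number of directions that survival and censoring share. The number of indices does not enter the requirement on the conditional densities. It enters through the constants and through the smoothness asked of the design.

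The results concern what is statistically possible. The constants in the proof are very large and grow with $s$, and (2.5) is a nonconvex criterion. We give no limiting distribution. A practical algorithm, a theory for growing $s$, and the exact threshold in $[m/4,m/2]$ remain open.

## APPENDIX

Lemmas 1–4 concern the two parameters of Theorem 1, viewed on $\mathbb R^d$. Primes refer to $\theta'$, $\Delta u=u-u'$, and a dot denotes a time derivative. We write $B_k$ for the centered ball of radius $k$, $\Pi_0$ for the projection onto $\mathcal S_0$, and $\Pi^\perp=1-\Pi$. Constants $K_\eta$ may also depend on $\eta$.

Call $u$ a *$T$-function* if $u=u\circ\Pi_T$. Define $C$-, $T'$- and $C'$-functions in the same way. Each class is closed under translation, convolution and pointwise operations. For $Z$ with density $J$, put
$$Pu(y)=Eu(y+\Pi_T^\perp Z),\qquad Qu(y)=Eu(y+\Pi_C^\perp Z),$$
and define $P'$ and $Q'$ likewise. These operators commute, are self-adjoint, and enlarge supports by at most one. Each fixes the functions of its own class.

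If $e,e',a,a'$ are $C$-, $C'$-, $T$- and $T'$-functions, respectively, then
$$ea-e'a'=(Q\Delta e)(P'a)+\{Q'(1-Q)\Delta e\}a'+e\{P(1-P')\Delta a\}+(Qe')(P'\Delta a). \tag{A.1}$$
Indeed, the four terms equal $eP'a-(Qe')(P'a)$, $(Qe')a'-e'a'$, $ea-eP'a$ and $(Qe')(P'a)-(Qe')a'$.

Fix an admissible $(z,r)$ and $R\ge1$, and put $\Lambda=r^{-d-1}R^\gamma\ge1$. In spatial integrals and operators, we regard functions of $x$ as functions of $y=(x-z)/r$. The norm $\|\cdot\|_*$ always refers to the original variable. This rescaling preserves the four classes and does not increase $\|\cdot\|_\nu$.

For $\psi(y)=\int\hat\psi(\xi)e^{\mathrm i\xi^\top y}d\xi$, define
$$|\psi|_R=\int(1+|\xi|/R)^\gamma|\hat\psi(\xi)|\,d\xi .$$
This norm is translation invariant and satisfies $|\psi_1\psi_2|_R\le|\psi_1|_R|\psi_2|_R$.

**Lemma 1** *If $\psi$ is supported in $B_4$ and $u$ is bounded, then $|\int\psi u|\le K\Lambda|\psi|_R\|u\|_*$. If $\psi(t)$ is supported in $B_4$ and is absolutely continuous in $t$, then*
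$$\Big|\int_0^t\!\!\int\psi(v)u(v)\,dy\,dv\Big|\le K\Lambda\Big\{|\psi(t)|_R+\int_0^t|\dot\psi(v)|_R\,dv\Big\}\sup_{t'\le t}\Big\|\int_0^{t'}u(v)\,dv\Big\|_*. \tag{A.2}$$

**Proof.** Write
$$\psi(y)=4^d\int_{|y_0|\le17/4}\int J\{4(y-y_0)\}e^{\mathrm i\xi^\top y}\hat\psi(\xi)\,d\xi\,dy_0 .$$
Each pair $(z+ry_0,r/4)$ is admissible. Hence the integral of $J\{4(y-y_0)\}e^{\mathrm i\xi^\top y}$ against $u$ is at most $Kr^{-d-1}\langle\xi\rangle^\gamma\|u\|_*$ in modulus. The first claim follows from $\langle\xi\rangle\le R(1+|\xi|/R)$. The second follows by integration by parts in time. ∎

From now on, $\phi$ is a smooth function supported in $B_1$ whose derivatives up to order $\lceil d+\nu+2\rceil$ are bounded by $K$. Write $\phi_\omega(y)=\phi(y)e^{\mathrm i\omega^\top y}$. Let $[u]_\omega$ be the supremum of $|\int\varphi(y)e^{-\mathrm i\omega^\top y}u(y)\,dy|$ over all $\varphi$ supported in $B_2$ with supremum norm and Lipschitz constant at most one.

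The next lemma is a version of Bernstein's theorem on absolute Fourier convergence. It is the only place where $\nu>m/2$ is used.

**Lemma 2** *For each $\omega$ there is $\omega^*$, depending only on $\omega$ and the subspaces, such that $|\omega^*|\le K|\omega|$ and the following holds. Let $u$ be a $C$-function, and let $\tilde u$ be any average of translates of $u$ by vectors of length at most one. For every $\eta>0$,*
$$|P(\phi_\omega\tilde u)|_R\le(1+|\omega|/R)^\gamma\{\eta\|u\|_\nu+K_\eta[u]_{\omega^*}\}. \tag{A.3}$$
*In particular, the left side is at most $K(1+|\omega|/R)^\gamma\|u\|_\nu$. The same statements hold with $T$ and $C$ interchanged, and for $\theta'$.*

**Proof.** Put $\nu_1=m/2+2\gamma<\nu$ and $N=d+1$. Derivatives of $\phi\tilde u$ along $\mathcal S_C^\perp$ fall only on $\phi$. On each translate of $\mathcal S_0$, the resulting functions are compactly supported and bounded in $C^\nu$, and hence in the Sobolev space $H^{\nu_1}$. Integrating over these translates and using Plancherel's theorem gives
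$$\int\langle\Pi_0\xi\rangle^{2\nu_1}\langle\Pi_C^\perp\xi\rangle^{2N}|\widehat{\phi\tilde u}(\xi)|^2d\xi\le K\|u\|_\nu^2. \tag{A.4}$$

By A2, the operator $\Pi_T+\Pi_C$ has norm at most $2-\kappa$ on $\mathcal S_0^\perp$. Therefore $|\Pi_T^\perp\xi|^2+|\Pi_C^\perp\xi|^2\ge\kappa|\Pi_0^\perp\xi|^2$. Let $\omega^*$ minimize $|\Pi_T^\perp(\xi+\omega)|^2+|\Pi_C^\perp\xi|^2$ over $\xi\in\mathcal S_0^\perp$. Then, for all $\xi$,
$$|\Pi_T^\perp(\xi+\omega)|^2+|\Pi_C^\perp\xi|^2\ge\kappa|\Pi_0^\perp\xi-\omega^*|^2. \tag{A.5}$$
Taking $\xi=0$ gives $|\omega^*|\le K|\omega|$.

The Fourier multiplier of $P$ is bounded by $K\langle\Pi_T^\perp\xi\rangle^{-N}$. Consequently,
$$|P(\phi_\omega\tilde u)|_R\le K(1+|\omega|/R)^\gamma\int\langle\xi-\omega^*\rangle^\gamma\langle\Pi_T^\perp(\xi+\omega)\rangle^{-N}|\widehat{\phi\tilde u}(\xi)|\,d\xi .$$
Split this integral at $|\xi-\omega^*|=L$. By (A.4), (A.5) and the Cauchy–Schwarz inequality, the outer part is at most
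$$K\|u\|_\nu\Big\{\int_{|\xi|>L}\langle\xi\rangle^{2\gamma}\langle\Pi_0\xi\rangle^{-2\nu_1}\langle\Pi_0^\perp\xi\rangle^{-2N}d\xi\Big\}^{1/2}.$$
Since $2(\nu_1-\gamma)>m$ and $2(N-\gamma)>d$, this integral tends to zero as $L\to\infty$, uniformly over the subspaces. On the inner part, $|\widehat{\phi\tilde u}(\xi)|\le K(1+L)[u]_{\omega^*}$. Choosing $L$ large proves (A.3). The second claim follows from $[u]_{\omega^*}\le K\|u\|_\infty$. ∎

We now construct an approximate inverse of $G$. For a probability density $\mu$, put
$$c=1/(\mu*G),\qquad e=cG-1,$$
and define $c'$ and $e'$ from $G'$ with the same $\mu$. Then $c$ and $e$ are $C$-functions, $1\le c\le1/\kappa$, and $e(0)=0$. Moreover,
$$\dot e=-c\,(g-\mu*g)+c^2(\mu*g)(G-\mu*G). \tag{A.6}$$
By A3, $\|\dot e\|_\nu\le K$ for every $\mu$. The choice of $\mu$ below adapts the Bohr-set smoothing and energy argument of Bourgain (1999) and Green (2005).

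**Lemma 3** *Let $|\omega_1|,|\omega_2|\le KR$ and $\eta>0$. There is a symmetric probability density $\mu$ supported in $B_1$ such that*

*(i) $|\mu|_R\le K_\eta$, and $|c(t)\psi|_R+|\dot c(t)\psi|_R\le K_\eta|\psi|_R$ for every $\psi$ supported in $B_3$;*

*(ii) $\int_0^1\{[\dot e(t)]_{\omega_1}+[\dot e'(t)]_{\omega_2}\}\,dt\le\eta$.*

**Proof.** Put $\iota(y)=(y,e^{\mathrm i\omega_1^\top y},e^{\mathrm i\omega_2^\top y})\in\mathbb R^{d+4}$ and $\varrho(y)=|\iota(y)-\iota(0)|$. Then $|\iota(y)-\iota(y')|=\varrho(y-y')$. Let $\Upsilon\ge0$ be smooth, equal to one on $[0,1/4]$ and zero on $[1,\infty)$. For $\ell\le1$, let $\mu_\ell$ be the probability density proportional to $\Upsilon(\varrho^2/\ell^2)$.

The ball $B_1$ can be divided into at most $K\ell^{-d-2}$ sets on each of which $\iota$ has diameter at most $\ell/2$. A translate of the largest of these sets lies in $\{\varrho\le\ell/2\}$. The normalizing integral of $\mu_\ell$ is therefore at least $\ell^{d+2}/K$.

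It follows that $\mu_\ell$, $\mu_\ell*G$ and $\mu_\ell*g$ have the form $\Xi\circ\iota$, where the derivatives of $\Xi$ of each fixed order are bounded by a constant $K_\ell$. The same is true of $c$ and $\dot c=c^2(\mu_\ell*g)$, since $1/x$ can be extended smoothly beyond $[\kappa,1]$.

Let $\varphi$ be a smooth cutoff equal to one on $B_3$. Expanding $\Xi$ in a Fourier series in its two angular variables gives
$$\varphi\,(\Xi\circ\iota)=\sum_{k\in\mathbb Z^2}\varphi_k(y)e^{\mathrm i(k_1\omega_1+k_2\omega_2)^\top y},\qquad|\varphi_k|_R\le K_\ell\langle k\rangle^{-4}.$$
Hence $|\varphi\,(\Xi\circ\iota)|_R\le K_\ell$. This proves (i), provided that $\ell$ is chosen from a finite list that depends only on $\eta$ and the model constants.

Let $\chi$ be either $\mu_\ell$, or the product of a test function in the definition of $[\cdot]_{\omega_1}$ (including its exponential) with $c$ or with $c^2(\mu_\ell*g)$. Then $\chi$ is supported in $B_2$ and satisfies $|\chi(y)-\chi(y')|\le K_\ell\varrho(y-y')$. The same holds for $\theta'$ and $\omega_2$. Thus $\|\chi-\mu_{\ell'}*\chi\|_1\le K_\ell\ell'$.

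Given $\varepsilon\in(0,1)$, choose $1=\ell_0>\ell_1>\cdots$ with $K_{\ell_j}\ell_{j+1}\le\varepsilon$. Write $\mu_j$ for $\mu_{\ell_j}$ and $\phi^{(j)}$ for its characteristic function. Taking $\chi=\mu_j$ gives
$$|\phi^{(j)}(\xi)|\,|1-\phi^{(j')}(\xi)|\le\varepsilon\qquad(j<j').$$
Fix $\xi$, and consider the first $j$ with $|\phi^{(j)}(\xi)|>\varepsilon^{1/2}$. All earlier terms lie within $\varepsilon^{1/2}$ of zero, and all later terms lie within $\varepsilon^{1/2}$ of one. With $N=\lceil1/\varepsilon\rceil$, we obtain
$$\sum_{j<N}|\phi^{(j+1)}(\xi)-\phi^{(j)}(\xi)|^2\le8+4N\varepsilon\le16 .$$
Apply Plancherel's theorem to $g$ and $g'$ restricted to $B_3$. It gives some $j<N$ such that
$$\int_0^1\Big\{\|(\mu_{j+1}-\mu_j)*g\|^2_{L_2(B_2)}+\|(\mu_{j+1}-\mu_j)*g'\|^2_{L_2(B_2)}\Big\}dt\le K\varepsilon. \tag{A.7}$$

Take $\mu=\mu_j$. The products $\chi$ described above are bounded by $K$, and
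$$\int\chi\,(g-\mu_j*g)=\int(\chi-\mu_{j+1}*\chi)\,g+\int\chi\,\{(\mu_{j+1}-\mu_j)*g\}.$$
The first term is at most $K\varepsilon$, and the second is controlled by (A.7). Also $G-\mu*G=-\int_0^t(g-\mu*g)\,dv$. By (A.6), the integral in (ii) is at most $K\varepsilon^{1/2}$. It remains to take $\varepsilon$ small. ∎

**Lemma 4** *Let $a(t)$ and $a'(t)$ be complex-valued $T$- and $T'$-functions bounded by $1/\kappa$. Put*
$$U(t)=\int_0^t\Delta a\,dv,\qquad\bar U(t)=\sup_{v\le t}\|U(v)\|_*,\qquad V(t)=\int_0^t\|\Delta G(v)\|_*\,dv .$$
*Fix $\omega$ and $\eta>0$, and let $R=\langle\omega\rangle$. There is a density $\mu$ satisfying Lemma 3(i) such that, for all $t\in[0,1]$,*
$$\Big|\int\phi_\omega U(t)-I_1(t)+I_2(t)\Big|\le\Lambda\{K_\eta V(t)+\eta\bar U(t)\}, \tag{A.8}$$
*where*
$$I_1(t)=\int_0^t\!\!\int\phi_\omega c\,(Ga-G'a'),\qquad I_2(t)=\int_0^t\!\!\int c\,\Psi\,\Delta G,\qquad\Psi=Q(\phi_\omega P'a)+(1-Q)Q'(\phi_\omega a').$$

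**Proof.** Since $a=cGa-ea$ and $a'=c'G'a'-e'a'$,
$$\Delta a=c(Ga-G'a')+(\Delta c)G'a'-(ea-e'a').$$
By (A.1) and self-adjointness,
$$\int\phi_\omega(ea-e'a')=\int\Psi\,\Delta e+\int X\,\Delta a,\qquad X=(1-P')P(\phi_\omega e)+P'(\phi_\omega Qe').$$
Both $\Psi$ and $X$ are supported in $B_3$. Using $\Delta e=c\,\Delta G+(\Delta c)G'$, we obtain
$$\int\phi_\omega U(t)-I_1(t)+I_2(t)=\int_0^t\!\!\int(\Delta c)G'(\phi_\omega a'-\Psi)-\int_0^t\!\!\int X\,\Delta a. \tag{A.9}$$

Apply Lemma 3, with a tolerance $\eta_2$, to the frequencies $\omega^*$ that Lemma 2 assigns to $\theta$ and to $\theta'$. Then (A.3), with tolerance $\eta_1$, gives
$$\int_0^1|\dot X|_R\,dt\le K\eta_1+K_{\eta_1}\eta_2 .$$
Since $X(0)=0$, the last term of (A.9) has the same modulus as $\int_0^t\!\int\dot X(v)\{U(t)-U(v)\}$. By Lemma 1, this is at most $\Lambda\eta\bar U(t)$ if we choose first $\eta_1$ and then $\eta_2$ small enough.

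On $B_3$, Lemmas 1 and 3(i) give $|\Delta c|\le\kappa^{-2}|\mu*\Delta G|\le K_\eta\Lambda\|\Delta G\|_*$. The function $\phi_\omega a'-\Psi$ is bounded by $K$. The first term on the right of (A.9) is therefore at most $K_\eta\Lambda V(t)$. ∎

**Proof of Theorem 1.**

*Step 1: the conditional distributions.* In Lemma 4, take $a=e^{\mathrm i\pi kt}f$, $a'=e^{\mathrm i\pi kt}f'$ and $\phi=J$. Then $Ga-G'a'=e^{\mathrm i\pi kt}\Delta h_1$. By (A.2), Lemma 3(i) and the definition of $\mathcal D$ with $\tilde q=1$,
$$|I_1|\le K_\eta\Lambda\langle k\rangle^{1/4}\mathcal D .$$
Lemma 2 gives $|\Psi|_R\le K$, so $|I_2|\le K_\eta\Lambda V(t)$.

Take $\eta=1/2$ in (A.8), divide by $\Lambda$, and take the supremum over $(z,r,\omega)$ and over earlier times. Since $\bar U$ is finite, the term $\bar U/2$ can be absorbed. This yields
$$\Big\|\int_0^te^{\mathrm i\pi kv}\Delta f\,dv\Big\|_*\le K\Big\{\langle k\rangle^{1/4}\mathcal D+\int_0^t\|\Delta G\|_*\,dv\Big\}. \tag{A.10}$$
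The argument so far is symmetric in survival and censoring. Hence (A.10) also holds with $(f,G)$ replaced by $(g,S)$. Adding the two inequalities at $k=0$ and applying Gronwall's lemma gives
$$\sup_t\{\|\Delta S(t)\|_*+\|\Delta G(t)\|_*\}\le K\mathcal D .$$

For $k\ne0$,
$$\int_0^te^{\mathrm i\pi kv}\Delta G\,dv=\frac1{\mathrm i\pi k}\Big\{e^{\mathrm i\pi kt}\Delta G(t)+\int_0^te^{\mathrm i\pi kv}\Delta g\,dv\Big\}.$$
The censoring version of (A.10) therefore gives, for all $k\in\mathbb Z$,
$$\sup_t\Big\|\int_0^te^{\mathrm i\pi kv}\Delta G\,dv\Big\|_*\le K\langle k\rangle^{-3/4}\mathcal D. \tag{A.11}$$

*Step 2: stopping at the quantile.* Now take $a=fI(t\le q)$ and $a'=f'I(t\le q')$. These are $T$- and $T'$-functions by Remark 1. By A4, $U(1)=\tau-\tau=0$ on $\mathbb B$.

To bound $I_2$, use the Fourier series $I(v\le0)=\sum_kb_ke^{\mathrm i\pi kv}$ on $(-1,1)\setminus\{0\}$. Its partial sums are uniformly bounded, and $|b_k|\le K/\langle k\rangle$. On $\mathbb B$ we have $|t-q|<1$ and $|t-q'|<1$. By dominated convergence,
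$$I_2(t)=\sum_kb_k\int_0^t\!\!\int c\,\Psi_k\,e^{\mathrm i\pi kv}\Delta G,$$
where $\Psi_k$ is $\Psi$ with $(a,a')$ replaced by $(e^{-\mathrm i\pi kq}f,\ e^{-\mathrm i\pi kq'}f')$.

The exponential factors shift the frequency $\omega$ by at most $K|k|$. Apply Lemma 2 to each translate of $f$, $f'$, $\dot f$ and $\dot f'$ that occurs. This gives $|\Psi_k|_R+|\dot\Psi_k|_R\le K\langle k\rangle^\gamma$. By (A.2) and (A.11),
$$|I_2(t)|\le K_\eta\Lambda\mathcal D\sum_k\langle k\rangle^{\gamma-7/4}\le K_\eta\Lambda\mathcal D .$$

For $I_1$, write
$$Ga-G'a'=h_1\{I(t\le q)-I(t\le q')\}+(\Delta h_1)I(t\le q').$$
By (A.2) and the definition of $\mathcal D$ with $\tilde q=q'$, the second term contributes at most $K_\eta\Lambda\mathcal D$. The first contributes $\int\phi_\omega W(t)$, where
$$W(t)=\int_0^tc\,h_1\{I(v\le q)-I(v\le q')\}\,dv .$$
Since $V\le K\mathcal D$, inequality (A.8) becomes
$$\Big|\int\phi_\omega\{U(t)-W(t)\}\Big|\le\Lambda\{K_\eta\mathcal D+\eta\bar U(t)\}. \tag{A.12}$$

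Put $\Delta_\beta=|\boldsymbol\beta-\boldsymbol\beta'|$. Whatever the choice of $\mu$, we have $|W|\le\kappa^{-2}|q-q'|\le K\Delta_\beta$ on $\mathbb B$. Taking $\phi=J$ and $\eta=1/2$ in (A.12), and absorbing as in Step 1, gives
$$\bar U(1)\le K(\Delta_\beta+\mathcal D). \tag{A.13}$$

*Step 3: positivity.* Assume $\Delta_\beta>0$. Apply (A.12) with $t=1$, $z=0$, $r=1/8$, $\omega=0$ and $\phi=J\cdot(q-q')/\Delta_\beta$. Since $c\ge1$, $G\ge\kappa$, $|q-q'|\le1$, and $f\ge\kappa$ within distance $\kappa$ of $q$,
$$(q-q')W(1)=(q-q')\int_{q'}^qc\,Gf\,dv\ge\kappa^3(q-q')^2 .$$
Hence $\int\phi W(1)\ge\Delta_\beta/K$. As $U(1)=0$, inequalities (A.12) and (A.13) give
$$\Delta_\beta\le K_\eta\mathcal D+K\eta(\Delta_\beta+\mathcal D).$$
The constant $K$ does not depend on $\eta$. Choosing $\eta=1/(2K)$ completes the proof. ∎

**Proof of Theorem 2.**

By A4, the coefficient vectors in $\Theta$ are bounded, so we may assume $\zeta\lambda_n\le1$. Let $\theta$ be the true parameter. We first bound $L_n(\theta)$.

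We use the following standard fact. Let a class of functions be bounded by $K$ and have $L_2$ bracketing numbers at most $(K/\varepsilon)^K$. Then the expected supremum of its centered sample means is at most $Kn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.2). By the bounded differences inequality, for $L\ge1$ this supremum is at most $K(L/n)^{1/2}$ with probability at least $1-e^{-L}$. Complex functions are treated through their real and imaginary parts.

Fix $I\supset\mathcal I$ and drop the subscript $I$. Since $f$ and $g$ depend only on the active coordinates, $E(w|\mathbf x_I)=\bar w_\theta$.

The product $\psi w$ is at most $K\varepsilon$ in modulus unless each of $r$, $\langle\omega\rangle^{-\gamma}$ and $\langle k\rangle^{-1/4}$ exceeds $\varepsilon$. On the remaining range, $\psi$ is Lipschitz in $(z,r,\omega)$ with a constant polynomial in $1/\varepsilon$. Also, $Y$ has a bounded conditional density on $[0,1]$, and $\bar w_\theta$ is Lipschitz in $(t,\tilde q)$. It follows that $\{\psi w\}$ has polynomial bracketing numbers, and that $\{\psi\bar w_\theta\}$ has polynomial covering numbers in the supremum norm.

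Each of the following bounds holds with probability at least $1-e^{-L}$:
$$\begin{aligned}\sup_{\psi,w}\Big|\widehat M(\psi,w)-\int\psi\bar w_\theta\,\rho/\hat\rho\Big|&\le K(L/n)^{1/2},\\ \sup_{\psi,w}\Big|\int\psi\bar w_\theta\,(\tilde\rho-E\tilde\rho)/\rho\Big|&\le K(L/n)^{1/2},\\ \|\tilde\rho-E\tilde\rho\|_{L_2(\mathbb B)}^2&\le KL/(n\lambda_n).\end{aligned}$$
The first is the standard fact applied conditionally on the first half of the sample. The second is the same fact applied to the functions $\psi\bar w_\theta/\rho$ convolved with the kernel. For the third, the norm has expectation at most $K(n\lambda_n)^{-1/2}$. Changing one observation alters it by at most $Kn^{-1}\lambda_n^{-1/2}$, so the bounded differences inequality applies.

By A1, on $\mathbb B$ we have
$$|E\tilde\rho-\rho|\le K\lambda_n,\qquad\Big|\frac\rho{\hat\rho}-1+\frac{\tilde\rho-\rho}\rho\Big|\le K(\tilde\rho-\rho)^2 .$$
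Take $L=(d+2+\zeta)\log(2p)$, and use a union bound over the at most $p^d$ sets $I$. We obtain $L_n(\theta)\le K\zeta\lambda_n$ with probability at least $1-(2p)^{-\zeta}$.

Some set $I$ of size $d$ contains the active coordinates of both $\theta$ and $\hat\theta$. For this set,
$$\mathcal D\le L_n(\theta)+L_n(\hat\theta)\le2L_n(\theta)+1/n .$$
Theorem 1 now gives the estimation bound. The selection claim follows because $|\hat{\boldsymbol\beta}-\boldsymbol\beta|\le t_n<\frac12\min_{j\in\mathcal A}|\beta_j|$ implies $\widehat{\mathcal A}=\mathcal A$. ∎

**Proof of Theorem 3.**

The use of random signs follows Robins and Ritov (1997) and Robins et al. (2009). Decompositions into clusters of nearby observations appear in Shen et al. (2020). In this proof, constants depend only on $(\tau,s,m,\nu)$. Unless stated otherwise, $\mathbf x$ is uniform on $[-2,2]^p$.

Let $k_1,\dots,k_4$ be smooth probability densities supported in $[0,0.1]$, $[0.1,0.2]$, $[0.2,0.3]$ and $[0.3,1]$, respectively. Let $k_4$ be positive on $[0.4,0.9]$ and have median $0.65$. Put $\varsigma=\min(\tau,1-\tau)/2$ and $\alpha=(\tau-\varsigma)/2$. For a small function $\sigma(\mathbf x)$ and a function $\Gamma(\mathbf x)\in[1/4,3/4]$, define the null densities
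$$f_\sigma=(\alpha+\sigma)k_1+(\alpha-\sigma)k_3+2\varsigma k_4,\qquad g=(1-\Gamma)k_2 .$$
Place the remaining masses at $T=3$ and $C=2$. The $\tau$th quantile is $0.65$ for every $\mathbf x$.

Let $S_0$ be the survival function for $\sigma=0$. For small $b>0$, put
$$v(x_1)=\frac{1-\tau}{S_0(0.65+bx_1)}-1 .$$
Extend $v$ smoothly beyond $[-2,2]$ so that it and its derivatives are $O(b)$. The alternative has $\Gamma=1/2$ and
$$f^\dagger=\alpha k_1+\{\alpha-(1-2\alpha)v\}k_3+2\varsigma(1+v)k_4 .$$
Its survival function equals $(1+v)S_0$ on $[0.3,1]$, so its $\tau$th quantile is $0.65+bx_1$.

An observation falls in one of the four intervals or at $Y=2$. Within each of these five categories, its law is the same in all the models. The null probabilities of the categories are
$$\alpha+\sigma,\quad(1-\alpha-\sigma)(1-\Gamma),\quad(\alpha-\sigma)\Gamma,\quad2\varsigma\Gamma,\quad(1-\tau-\varsigma)\Gamma. \tag{A.14}$$
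Let $\sigma(\mathbf x)$ be random with mean zero and variance $\varepsilon^2$ at every $\mathbf x$. Set
$$b=\varepsilon^2,\qquad\vartheta=\frac{(1-\alpha)v}{2\varepsilon^2},\qquad\Gamma=\frac{1+v}2+\vartheta\sigma. \tag{A.15}$$
The function $\vartheta$ and its derivatives are bounded. The expectations of (A.14) are
$$\alpha,\quad\frac{1-\alpha}2,\quad\frac{\alpha-(1-2\alpha)v}2,\quad\varsigma(1+v),\quad\frac{(1-\tau-\varsigma)(1+v)}2 .$$
These are exactly the probabilities under the alternative.

*(i)* Choose a smooth $\varphi$ supported in $[-1,1]^m$ with $\sum_{j\in\mathbb Z^m}\varphi^2(\cdot-j)=1$. With independent random signs $\sigma_j$ and a small constant $a_0$, put
$$\sigma(\mathbf x)=\varepsilon\sum_j\sigma_j\varphi(\mathbf x_{1:m}/\ell-j),\qquad\ell=n^{-2/(m+4\nu)},\qquad\varepsilon=a_0\ell^\nu .$$
All these models satisfy A1–A4, with both subspaces spanned by the first $m$ axes.

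Join two observations if their first $m$ coordinates differ by at most $2\ell$ in the maximum norm. Given the covariates, the connected components are independent under the null mixture. On a component of size $k$, the likelihood ratio of the mixture to the alternative is $E\prod_{i=1}^k(1+\xi_i)$. Here $E\xi_i=0$ and $|\xi_i|\le K\varepsilon\le1$. This ratio equals one if $k=1$, and otherwise differs from one by at most $K\varepsilon^22^k$.

By counting spanning trees, the expected number of components of size $k$ is at most
$$\binom nkk^{k-2}\ell^{m(k-1)}\le ne^k(n\ell^m)^{k-1}.$$
Since $\nu<m/4$, we have $n\ell^m\to0$. For large $n$, the squared Hellinger distance is therefore at most
$$K\varepsilon^4n\sum_{k\ge2}(4e)^k(n\ell^m)^{k-1}\le K\varepsilon^4n^2\ell^m=Ka_0^4 .$$
For small $a_0$, the total variation distance is at most $1/2$. Finally, $b=a_0^2n^{-4\nu/(m+4\nu)}$.

*(ii)* Fix a small $\varepsilon$, and divide $[-2,2]$ into equal cells. Let $\sigma(x_1)=\pm\varepsilon$ independently on the cells. Independently, let $\sigma'(x_2)=\pm1$ take opposite values on the two halves of each cell, with an independent random orientation for each cell. In the null models, use $\Gamma=1/2+\sigma'(x_2)/4$ and multiply the uniform design density by
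$$1+\sigma'(x_2)\{2v(x_1)+4\vartheta(x_1)\sigma(x_1)\}.$$
This factor integrates to one against the uniform density and lies in $[1/2,3/2]$. Survival depends only on $x_1$ and censoring only on $x_2$, so $m=0$.

Averaged over $\sigma'$, the factor equals one, and its product with $\Gamma$ equals the value of $\Gamma$ in (A.15). The probabilities (A.14) are affine in $\Gamma$. Hence one observation has the same law under the null mixture as under the alternative. The two $n$-sample densities agree wherever no two observations share a cell in $x_1$ or in $x_2$. The probability of that event tends to one as the cells shrink.

*(iii)* Use the alternative above with $x_1$ replaced by $x_j$, for $j=1,\dots,p$, and with $b=a\lambda_n$. Censoring does not depend on the covariates, so A1–A4 hold for every $m$. The likelihood ratio of $(\mathbf x,T,C)$ relative to the model with $b=0$ is $1+O(b)$. Each $n$-sample law therefore has Kullback–Leibler divergence at most $Ka^2\log(2p)$ from that model. By Fano's inequality, the worst-case error probability is at least
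$$1-\frac{Ka^2\log(2p)+\log2}{\log p}.$$
This is at least $1/2$ when $p\ge8$ and $a$ is small. ∎

## References

Bonvini, M., Kennedy, E. H., Dukes, O. & Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Bourgain, J. (1999). On triples in arithmetic progression. *Geometric and Functional Analysis* **9**, 968–984.

Cheng, D., Chakrabortty, A., Ananthakrishnan, A. N. & Cai, T. (2020). Estimating average treatment effects with a double-index propensity score. *Biometrics* **76**, 767–777.

De Backer, M., El Ghouch, A. & Van Keilegom, I. (2019). An adapted loss function for censored quantile regression. *Journal of the American Statistical Association* **114**, 1126–1137.

Efron, B. (1967). The two-sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium* **4**, 831–853.

Ghosh, T., Ma, Y. & de Luna, X. (2021). Sufficient dimension reduction for feasible and robust estimation of average causal effect. *Statistica Sinica* **31**, 821–842.

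Green, B. (2005). A Szemerédi-type regularity lemma in abelian groups, with applications. *Geometric and Functional Analysis* **15**, 340–376.

Gröchenig, K. (2001). *Foundations of Time-Frequency Analysis.* Birkhäuser.

He, X., Pan, X., Tan, K. M. & Zhou, W.-X. (2022). Scalable estimation and inference for censored quantile regression process. *Annals of Statistics* **50**, 2899–2924.

Leng, C. & Tong, X. (2013). A quantile regression estimator for censored data. *Bernoulli* **19**, 344–361.

Li, K. C., Wang, J. L. & Chen, C. H. (1999). Dimension reduction for censored regression data. *Annals of Statistics* **27**, 1–23.

Murat, F. (1978). Compacité par compensation. *Annali della Scuola Normale Superiore di Pisa* **5**, 489–507.

Peng, L. & Huang, Y. (2008). Survival analysis with quantile regression models. *Journal of the American Statistical Association* **103**, 637–649.

Portnoy, S. (2003). Censored regression quantiles. *Journal of the American Statistical Association* **98**, 1001–1012.

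Robins, J. M. & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16**, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Shen, Y., Gao, C., Witten, D. & Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* **48**, 3589–3618.

Shows, J. H., Lu, W. & Zhang, H. H. (2010). Sparse estimation and inference for censored median regression. *Journal of Statistical Planning and Inference* **140**, 1903–1917.

Sun, Q., Zhu, R., Wang, T. & Zeng, D. (2019). Counting process-based dimension reduction methods for censored outcomes. *Biometrika* **106**, 181–196.

Tartar, L. (1979). Compensated compactness and applications to partial differential equations. *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium* **4**, 136–212.

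van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wang, H. J. & Wang, L. (2009). Locally weighted censored quantile regression. *Journal of the American Statistical Association* **104**, 1117–1128.

Wang, H. J., Zhou, J. & Li, Y. (2013). Variable selection for censored quantile regression. *Statistica Sinica* **23**, 145–167.

Wolfowitz, J. (1957). The minimum distance method. *Annals of Mathematical Statistics* **28**, 75–88.

Xia, Y., Zhang, D. & Xu, J. (2010). Dimension reduction and semiparametric estimation of survival models. *Journal of the American Statistical Association* **105**, 278–290.

Zhao, G., Ma, Y. & Lu, W. (2022). Efficient estimation for dimension reduction with censored survival data. *Statistica Sinica* **32**, 2359–2380.

Zheng, Q., Peng, L. & He, X. (2018). High dimensional censored quantile regression. *Annals of Statistics* **46**, 308–343.
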